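# A SHARP DEGREE THRESHOLD FOR TWO EXTRAGRADIENT METHODS WITHOUT WEAK CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong, Dong, Li, Thang, Nghia and Van proved strong convergence of two inertial viscosity subgradient extragradient algorithms for pseudomonotone variational inequalities. They assumed that the norm of the mapping is sequentially weakly lower semicontinuous on the feasible set. We show that this assumption can be deleted for polynomial mappings of degree at most three, and for their multiples by positive weights that are bounded away from zero on bounded sets. In degree four it cannot be deleted. For every admissible choice of parameters in which the reciprocals of the viscosity weights have nonnegative bounded increments, we construct problems in $\ell^2$ on which the algorithms fail to converge even weakly, from an open set of starting points.

*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

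*Key words and phrases.* Subgradient extragradient method, viscosity method, pseudomonotone mapping, polynomial mapping, counterexample.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is continuous. We write $\mathrm{VI}(C,A)$ for the set of points $x^*\in C$ that solve the variational inequality

$$\langle Ax^*,y-x^*\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$

Korpelevich's extragradient method [10] for (1.1) projects onto $C$ twice in each iteration. Censor, Gibali and Reich [4] used a half-space $T_n\supset C$ for the second projection:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\tag{1.2}$$

For solvable monotone Lipschitz problems and small $\lambda$, this method converges weakly. Kraikaew and Saejung [11] obtained norm convergence by adding an anchor.

When $A$ is only pseudomonotone, the difficulty is to show that weak limits of approximate solutions are solutions. For this purpose Vuong [16] and Vuong and Shehu [17] assumed that $A$ is sequentially weakly continuous.

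Thong et al. [15] combined (1.2) with inertia and with Moudafi's viscosity term [13]. Their first algorithm uses the step sizes of Liu and Yang [12] and is designed for Lipschitz mappings. Their second uses a line search and needs only uniform continuity on bounded sets. Both strong convergence theorems [15, Theorems 3.5 and 3.10] replace weak continuity by the weaker condition

$$y_n\in C,\quad y_n\rightharpoonup z\quad\Longrightarrow\quad\|Az\|\le\liminf_{n\to\infty}\|Ay_n\|.\tag{1.3}$$

This kind of assumption remains in use; see, for instance, [18, (A4)].

In finite dimensions, (1.3) is automatic. The first two test mappings in [15] are finite-dimensional: one is rational with a quadratic numerator, and the other is a cubic polynomial. In infinite dimensions, even mappings of the first type can violate (1.3), as Example 4.1 shows. This suggests the following.

**Question:** *Up to what degree do the two convergence theorems of [15] hold for polynomial and rational mappings with no assumption of the type (1.3)?*

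We prove that the answer is exactly three. If the numerator has degree at most three, then (1.3) can be deleted, and pseudomonotonicity is needed only within a fixed distance of $C$ (Theorem 3.3). In degree four, both algorithms can stay away from the unique solution and fail to converge weakly (Theorem 3.6). The counterexample allows all admissible inertial and step size parameters. It requires a regularity condition on the viscosity weights, which holds for $\beta_n=(n+1)^{-p}$ with $0<p\le1$.

The closest earlier counterexamples are those of Genel and Lindenstrauss [7], Baillon [3] and Hundal [9]. From them we borrow the idea of moving a vector through an orthonormal sequence with little loss of norm. Their processes are nonexpansive and converge weakly, and anchoring is the standard remedy for the lack of norm convergence. Our example defeats the anchored method itself. To our knowledge, neither the positive result for degree three nor a polynomial counterexample has appeared before.

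Section 2 fixes notation and quotes four lemmas. Section 3 proves the two theorems. Section 4 gives two short examples, and Section 5 lists what remains open.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. The metric projection $P_Cx$ is the point of $C$ satisfying

$$\langle x-P_Cx,w-P_Cx\rangle\le0\qquad\forall w\in C.\tag{2.1}$$

If $C$ is a cone, then $x-P_Cx$ lies in the polar cone of $C$ and is orthogonal to $P_Cx$.

**Definition 2.1.**

1. $A$ is *pseudomonotone on* $U\subset H$ if, for $x,y\in U$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.
2. $B:H\to H$ is a *polynomial of degree at most* $d$ if $B=B_0+\dots+B_d$, where $B_j$ is the restriction to the diagonal of a bounded $j$-linear map.
3. $\mathcal R_d$ is the class of mappings $Ax=\omega(x)Bx$, where $B$ is such a polynomial and $\omega:H\to(0,\infty)$ is bounded away from zero on bounded sets.

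In particular, $\mathcal R_d$ contains every rational mapping with a positive scalar denominator and a numerator of degree at most $d$. The weight $\omega$ affects neither pseudomonotonicity nor the solution set.

**Lemma 2.2** ([5]). *If $A$ is continuous and pseudomonotone on $C$, then $p\in C$ solves (1.1) if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. Hence $\mathrm{VI}(C,A)$ is closed and convex.*

**Lemma 2.3** ([6]; see [15, Lemma 2.3]). *For $x,v\in H$, the function $\lambda\mapsto\|x-P_C(x-\lambda v)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

**Lemma 2.4** ([4]; see [15, (3.5)–(3.8)]). *For $\vartheta\in H$ and $\lambda>0$, let $y=P_C(\vartheta-\lambda A\vartheta)$ and $z=P_T(\vartheta-\lambda Ay)$, where $T=\{x:\langle\vartheta-\lambda A\vartheta-y,x-y\rangle\le0\}$. If $p\in C$ and $\langle Ay,y-p\rangle\ge0$, then*

$$\|z-p\|^2\le\|\vartheta-p\|^2-\|\vartheta-y\|^2-\|z-y\|^2+2\lambda\langle A\vartheta-Ay,z-y\rangle .$$

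**Lemma 2.5** ([14]). *Let $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main results

We work under three conditions.

**Condition 1.** $\mathrm{VI}(C,A)\ne\emptyset$.

**Condition 2.** For some $r>0$, $A$ is pseudomonotone on $C_r=\{x:\operatorname{dist}(x,C)<r\}$. For Algorithm 1, $A$ is $L$-Lipschitz on $H$. For Algorithm 2, it is uniformly continuous on bounded sets.

**Condition 3.** The map $g:H\to H$ is a contraction with constant $\kappa\in[0,1)$. The numbers $\beta_n\in(0,1)$ and $\tau_n>0$ satisfy $\beta_n\to0$, $\sum\beta_n=\infty$ and $\tau_n/\beta_n\to0$.

These are the hypotheses of [15], with (1.3) omitted and pseudomonotonicity required only near $C$.

Fix $\alpha>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. Put $\alpha_n=\min\{\alpha,\tau_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$. Both algorithms of [15] compute

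$$\begin{aligned}
\vartheta_n&=x_n+\alpha_n(x_n-x_{n-1}),& y_n&=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\
z_n&=P_{T_n}(\vartheta_n-\lambda_nAy_n),& x_{n+1}&=\beta_ng(x_n)+(1-\beta_n)z_n,
\end{aligned}$$

where $T_n=\{x:\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,x-y_n\rangle\le0\}$. Note that $\|\vartheta_n-x_n\|\le\tau_n$. We abbreviate $\Delta_n=\|\vartheta_n-y_n\|^2+\|z_n-y_n\|^2$.

**Algorithm 1.** Given $\lambda_1>0$ and a summable sequence $\eta_n\ge0$, set

$$\lambda_{n+1}=\min\Big\{\frac{\mu\Delta_n}{2\langle A\vartheta_n-Ay_n,z_n-y_n\rangle},\ \lambda_n+\eta_n\Big\}.\tag{3.1}$$

The quotient is read as $+\infty$ if its denominator is not positive.

**Algorithm 2.** Given $\gamma>0$ and $l\in(0,1)$, let $\lambda_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the corresponding $y_n$ satisfies

$$\lambda_n\|A\vartheta_n-Ay_n\|\le\mu\|\vartheta_n-y_n\|.\tag{3.2}$$

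The first lemma collects facts from [12, 15]. We check them under Condition 2.

**Lemma 3.1.** *Under Conditions 1 and 2, both algorithms are well defined, and $\inf\lambda_n>0$ in Algorithm 1. For $p\in\mathrm{VI}(C,A)$ and all large $n$,*

$$\|z_n-p\|^2\le\|\vartheta_n-p\|^2-\tfrac{1-\mu}2\Delta_n.\tag{3.3}$$

*Proof.* The quotient in (3.1) is at least $\mu/L$, so $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. Since $\lambda_{n+1}\le\lambda_n+\eta_n$, the steps converge, and $\lambda_n/\lambda_{n+1}\to1$. The last term in Lemma 2.4 is at most $\mu(\lambda_n/\lambda_{n+1})\Delta_n$, which gives (3.3).

For Algorithm 2, write $y(\lambda)=P_C(\vartheta_n-\lambda A\vartheta_n)$. If every trial failed, then

$$\mu\|\vartheta_n-y(\lambda)\|/\lambda<\|A\vartheta_n-Ay(\lambda)\|$$

along a sequence $\lambda\to0$. The right side is bounded, so $y(\lambda)\to\vartheta_n$, and then the right side tends to zero. Lemma 2.3 gives $y(\gamma)=\vartheta_n$, so the first trial succeeds, a contradiction. By (3.2), the last term in Lemma 2.4 is at most $\mu\Delta_n$. □

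The next lemma takes the place of (1.3). Its first claim combines a perturbation argument familiar in generalized monotonicity (compare [2, 16]) with the idea behind Glaeser's inequality [8].

**Lemma 3.2.** *Let $B$ be a polynomial of degree at most three that is pseudomonotone on $C_r$. Suppose that $y_n\in C$, $y_n\rightharpoonup z$ and*

$$\liminf_{n\to\infty}\langle By_n,x-y_n\rangle\ge0\qquad\forall x\in C.\tag{3.4}$$

*Then $z\in\mathrm{VI}(C,B)$.*

*Proof.* We have $z\in C$. Suppose that $z$ is not a solution. Below, $M$ denotes constants independent of $n$, $t$ and $d$.

**Claim 1.** $By_n\to0$ and $\|B'(y_n)\|\to0$.

Choose $x\in C$ with $\langle Bz,x-z\rangle<0$. A point $w$ of the segment $(z,x]$ close to $z$ satisfies $\langle Bw,z-w\rangle>0$. Since $y_n\rightharpoonup z$ and $B$ is continuous at $w$, there is $\rho\in(0,r)$ such that, for large $n$,

$$\langle Bw',y-w'\rangle>0\quad\text{whenever }\|w'-w\|\le\rho,\ \|y-y_n\|\le\rho .$$

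Pseudomonotonicity gives $\langle By,y-w'\rangle\ge0$. Minimizing over $w'$, we obtain

$$\rho\|By\|\le\psi(y):=\langle By,y-w\rangle\qquad(\|y-y_n\|\le\rho).\tag{3.5}$$

By (3.4), $\limsup\psi(y_n)\le0$. Hence $\psi(y_n)\to0$ and $By_n\to0$.

Let $\|d\|=1$ and $0<t\le\rho$. By (3.5) and Taylor's formula,

$$\rho\|B(y_n+td)\|\le\psi(y_n+td)+\psi(y_n-td)\le2\psi(y_n)+Mt^2,$$

$$t\|B'(y_n)d\|\le\|B(y_n+td)\|+\|By_n\|+Mt^2 .$$

Thus $\limsup\|B'(y_n)\|\le Mt$ for every such $t$, which proves the claim.

**Claim 2.** Put $Q_n(d)=\frac12B''(y_n)[d,d]$. There are positive numbers $\epsilon_n\to0$ such that, for large $n$,

$$\rho\|Q_n(d)\|\le\Phi_n(d):=\langle Q_n(d),y_n-w\rangle+\epsilon_n\|d\|^2\qquad\forall d\in H.\tag{3.6}$$

Let $r_n=\|By_n\|+\|B'(y_n)\|$, and choose positive $t_n\to0$ with $r_n/t_n^2\to0$. By Taylor's formula,

$$t_n^{-2}B(y_n+t_nd)-Q_n(d)\to0\quad\text{uniformly for }\|d\|=1,$$

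and these $Q_n(d)$ are uniformly bounded. Insert $y=y_n+t_nd$ in (3.5) and divide by $t_n^2$. This gives (3.6) for unit vectors, and homogeneity gives the rest.

**Claim 3.** $Bz=0$.

Since $B$ has degree at most three, eliminating the cubic term from the Taylor expansions of $By$ and $B'(y)(y-y_n)$ about $y_n$ gives

$$Q_n(y-y_n)=3(By-By_n)-\big(2B'(y_n)+B'(y)\big)(y-y_n).\tag{3.7}$$

Taking $y=y_m$ and using Claim 1, we get $\limsup_m\|Q_n(y_m-y_n)\|\le Mr_n$.

The continuous quadratic form $\Phi_n$ is nonnegative. It is therefore convex and weakly lower semicontinuous, so

$$\rho\|Q_n(z-y_n)\|\le\Phi_n(z-y_n)\le\liminf_{m\to\infty}\Phi_n(y_m-y_n)\le M(r_n+\epsilon_n)\to0 .$$

On the other hand, $B'(z)$ is a fixed bounded linear operator, so (3.7) with $y=z$ gives $Q_n(z-y_n)\rightharpoonup3Bz$. Hence $Bz=0$. But then $z$ is a solution, a contradiction. □

**Theorem 3.3.** *Let Conditions 1–3 hold and let $A\in\mathcal R_3$. Then the iterates $x_n$ of either algorithm converge strongly to the unique point $u^*$ with $u^*=P_{\mathrm{VI}(C,A)}g(u^*)$.*

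*Proof.* We follow the scheme of [15], inserting Lemma 3.2. The point $u^*$ exists and is unique by Lemma 2.2 and the contraction principle. By (3.3), for large $n$,

$$\|x_{n+1}-u^*\|\le(1-(1-\kappa)\beta_n)\|x_n-u^*\|+\beta_n\|g(u^*)-u^*\|+\tau_n .$$

So $x_n,\vartheta_n,y_n,z_n$ are bounded, and $\|x_{n+1}-z_n\|=O(\beta_n)$. Put $a_n=\|x_n-u^*\|^2$. Using (3.3), convexity of $\|\cdot\|^2$ and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get

$$\tfrac{1-\mu}2\Delta_n\le a_n-a_{n+1}+O(\beta_n),$$

$$a_{n+1}\le(1-(1-\kappa)\beta_n)a_n+2\beta_n\langle g(u^*)-u^*,x_{n+1}-u^*\rangle+O(\tau_n).$$

Along a subsequence as in Lemma 2.5, the first inequality gives $\Delta_n\to0$, and hence $x_{n+1}-\vartheta_n\to0$. By (2.1) and Lemma 2.5, it suffices to show that every weak cluster point $z$ of $\vartheta_n$ along this subsequence is a solution. Restrict $n$ further so that $\vartheta_n\rightharpoonup z$.

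Put $\hat\lambda_n=\lambda_n/l$ if Algorithm 2 rejects a trial at iteration $n$, and $\hat\lambda_n=\lambda_n$ in all other cases. Let $\hat y_n=P_C(\vartheta_n-\hat\lambda_nA\vartheta_n)$. Lemma 2.3 gives $\vartheta_n-\hat y_n\to0$, so $A\vartheta_n-A\hat y_n\to0$.

If a trial was rejected, then $\mu\|\vartheta_n-\hat y_n\|/\hat\lambda_n<\|A\vartheta_n-A\hat y_n\|$. In the other cases $\hat\lambda_n$ is bounded away from zero. Hence $(\vartheta_n-\hat y_n)/\hat\lambda_n\to0$. For $x\in C$, (2.1) yields

$$\langle A\hat y_n,x-\hat y_n\rangle\ge\Big\langle\frac{\vartheta_n-\hat y_n}{\hat\lambda_n}+A\hat y_n-A\vartheta_n,\ x-\hat y_n\Big\rangle\to0 .$$

Write $A=\omega B$. Since $\inf\omega(\hat y_n)>0$, the points $\hat y_n$ satisfy (3.4). Lemma 3.2 shows that $z\in\mathrm{VI}(C,B)=\mathrm{VI}(C,A)$. □

We turn to degree four. Let $H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Put $h(x)=\langle x,e_0\rangle$, and let $V$ be the orthogonal projection onto $\{e_0,e_1\}^\perp$. We fix

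$$R=10^7,\qquad u=8e_0+10^5e_1,\qquad\delta_1=10^{-25},\qquad\delta_{j+1}=\delta_j^5 .$$

No constant has been optimized. The spiral in the next lemma is of the type used in [7, 9].

**Lemma 3.4.** *There are vectors $p_j\perp e_0$, a diagonal operator $K$ and a compact convex set $\Xi\subset e_0^\perp$ with the following properties, where $f(x)=\max_{\xi\in\Xi}\langle\xi,x\rangle$.*

1. *$0\in\Xi$, and $\|\xi\|\le4\delta_1$ for all $\xi\in\Xi$.*
2. *$p_1=e_1$, $\|p_j\|\le2$ and $\langle p_j,e_1\rangle\ge0$. Moreover, $Vp_j=p_j$ for $j\ge5$.*
3. *$Ke_0=0$, $Ke_i=k_ie_i$ with $0<k_i\le1$ for $i\ge1$, and $\|Kx\|\le f(x)$.*
4. *$\delta_j\langle x,p_j-p_{j+1}\rangle\le f(x)$ and $f(p_j)\le8\delta_j^5$.*

*Proof.* For each $i\ge1$, divide the quarter circle from $e_i$ to $e_{i+1}$ into $4^i$ equal arcs. List all division points in order as $q_1=e_1,q_2,\dots$, so that $q_5=e_2$. Put

$$p_j=q_j\Big/\prod_{i<j}\langle q_i,q_{i+1}\rangle .$$

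The products are at least $1-\frac{\pi^2}8\sum_{i\ge1}4^{-i}>\frac12$. This proves (2).

We claim that

$$\langle p_j,p_i-p_{i+1}\rangle\le0\qquad(i\le j).\tag{3.8}$$

For $i=j$ there is equality. Let $i<j$, and let $q_i,q_{i+1}$ lie on the quarter circle from $e_m$ to $e_{m+1}$. Either $q_j$ lies on the same quarter circle, at or beyond $q_{i+1}$, or it is orthogonal to $e_m$ and has a nonnegative $e_{m+1}$-coordinate. In both cases $0\le\langle q_j,q_i\rangle\le\langle q_j,q_{i+1}\rangle$. Since $\|p_i\|\le\|p_{i+1}\|$, (3.8) follows.

Let $k_i$ be the least of the finitely many numbers $\delta_{j+1}$ with $\langle p_j,e_i\rangle\ne0$. Then $K$ is compact and $\|Kp_j\|\le2\delta_{j+1}$. Let $\Xi$ be the closed convex hull of

$$\{Kx:\|x\|\le1\}\cup\{\delta_i(p_i-p_{i+1}):i\ge1\}.$$

This set is compact. The bound on $f(p_j)$ follows from (3.8) for $i\le j$, and from $\delta_i\le\delta_{j+1}$ for $i>j$. The other properties are immediate. □

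For $\varepsilon,\theta\in(0,1]$, define

$$C=\{x:f(x)\le h(x)\},\qquad G(x)=\|Vx\|^2-1+h(x)-h(x)^2,$$

$$\phi(x)=G(x)^2+\theta\|KVx\|^4,\qquad A^{\rm pol}x=\varepsilon\phi(x)e_0,\qquad A^{\rm rat}x=\frac{\varepsilon\phi(x)}{(1+\|x\|^2)^2}\,e_0 .$$

Both mappings belong to $\mathcal R_4$. We have

$$G(x)\le\|Vx\|^2-\tfrac34,\tag{3.9}$$

and $K$ is injective on the range of $V$, so $\phi>0$ on $H$. Both mappings are therefore pseudomonotone on all of $H$. Their solution set consists of the minimizers of $h$ on the cone $C$, and so it is $\{0\}$.

The mapping $A^{\rm pol}$ is Lipschitz on each bounded set, and $A^{\rm rat}$ is Lipschitz on $H$. The Lipschitz constants are $O(\varepsilon)$, uniformly in $\theta$.

The iterates will run through the following cycle. Projections move a large $e_1$-component to remote coordinates. The viscosity term shrinks this remote part until the iterate nears the hyperboloid $G=0$, where $A$ almost vanishes. The anchor $u$ then restores the $e_1$-component.

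To follow this motion we use

$$F=40f+|h-f|=\max\{39f+h,\ 41f-h\}.$$

This function is convex and $2$-Lipschitz, with $F(0)=0$ and $F(u)\le9$. It also satisfies

$$|h(x)|\le F(x),\qquad\|Kx\|\le f(x)\le F(x)/40.\tag{3.10}$$

**Lemma 3.5.** *Let $s,s'>0$, $y=P_C(\vartheta-se_0)$ and $z=P_T(\vartheta-s'e_0)$, where $T=\{x:\langle\vartheta-se_0-y,x-y\rangle\le0\}$. Then $\|y\|\le\|\vartheta\|$ and*

$$z=\vartheta-s'e_0+m(e_0-\xi)\quad\text{for some }m\ge0,\ \xi\in\Xi,\tag{3.11}$$

*with $m=0$ if $\vartheta-se_0\in C$. If also $\|\vartheta\|\le R$, $s\le1$ and $|s-s'|\le\|\vartheta-y\|/16$, then*

*(a) $F(z)\le F(\vartheta)-10^{-19}(s+m)F(\vartheta)^2$;*

*(b) $G(z)\ge G(\vartheta)-2s$, provided that $F(\vartheta)\le\frac14$.*

*Proof.* Since $C$ is a cone, $\|y\|^2=\langle\vartheta-se_0,y\rangle\le\langle\vartheta,y\rangle$, so $\|y\|\le\|\vartheta\|$. The polar cone of $C$ is $[0,\infty)(\Xi-e_0)$. Hence

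$$y=\vartheta-se_0+t(e_0-\xi)\quad\text{for some }t\ge0,\ \xi\in\Xi .$$

If $t=0$, then $T=H$ and (3.11) holds with $m=0$. If $t>0$, orthogonality gives $\langle\xi,y\rangle=h(y)=f(y)$. Then $T=\{x:\langle\xi-e_0,x\rangle\le0\}$, and (3.11) holds with

$$m=\max\Big\{0,\ t+\frac{s'-s}{1+\|\xi\|^2}\Big\}.$$

In both cases $|m-t|\le|s-s'|$. Also $\|z-y\|\le|s-s'|$, because $y=P_T(\vartheta-se_0)$.

(a) Put $D=|s-t|+t\|\xi\|^2$ and $E=F(\vartheta)-F(y)$. We first show that $E\ge D$. If $t=0$, then $E=s=D$. If $t>0$, then

$$J:=f(\vartheta)-f(y)\ge\langle\xi,\vartheta-y\rangle=t\|\xi\|^2,$$

and $E=40J+|s-t-J|\ge D$.

By hypothesis,

$$|s-s'|\le\tfrac1{16}\big(|s-t|+t\|\xi\|\big).\tag{3.12}$$

If $m>0$, both $y$ and $z$ lie on the boundary of $T$, so $z-y=(t-m)(\xi+\|\xi\|^2e_0)$. Thus $\|z-y\|\le2|s-s'|\,\|\xi\|\le D/8$. If $m=0$, then $t\le|s-s'|$, so (3.12) gives $t\le|s-t|$, and again $\|z-y\|\le D/8$. Consequently,

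$$F(z)\le F(y)+D/4\le F(\vartheta)-E/2 .$$

If $t\le s/2$, then $s\le2D$ and $F(y)\le2R$. If $t>s/2$, then $s\|\xi\|^2\le2D$ and $F(y)=40\langle\xi,y\rangle\le40R\|\xi\|$. In either case $sF(y)^2\le3200R^2D$. Since $D\le E\le F(\vartheta)\le2R$, we obtain

$$sF(\vartheta)^2\le2sF(y)^2+2E^2\le(6400R^2+4R)E,\qquad DF(\vartheta)^2\le4R^2E .$$

Finally, $t\le s+D$ and (3.12) give $m\le2s+2D$. Therefore $(s+m)F(\vartheta)^2\le5\cdot10^{18}E$, which proves (a).

(b) By (a) and (3.10), $|h(\vartheta)|$ and $|h(z)|$ are at most $\frac14$. From (3.11),

$$G(z)-G(\vartheta)\ge-2Rm\|\xi\|+(m-s')\big(1-h(z)-h(\vartheta)\big)\ge\tfrac14m-\tfrac32s'.$$

Moreover,

$$16|s-s'|\le\|\vartheta-z\|+\|z-y\|\le s+2m+2|s-s'|.$$

So $s'\le s+(s+2m)/14$, and (b) follows. □

The counterexample uses one further condition. It holds for $\beta_n=(n+1)^{-p}$ with $0<p\le1$, and in particular for the choice $\beta_n=1/(n+1)$ tested in [15].

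**Condition 4.** There is $M_\beta$ such that $0\le1/\beta_{n+1}-1/\beta_n\le M_\beta$ for all $n$.

**Theorem 3.6.** *Fix the parameters of the two algorithms, with $\beta_n$ and $\tau_n$ satisfying Conditions 3 and 4, and let $g\equiv u$. There are $\varepsilon,\theta\in(0,1]$ and $\bar x\in\ell^2$ with the following property. On the cone $C$ above, run Algorithm 1 with $A^{\rm rat}$, or Algorithm 2 with $A^{\rm pol}$ or $A^{\rm rat}$. For every $x_0$ and every $x_1$ with $\|x_1-\bar x\|\le1$,*

$$\liminf_{n\to\infty}\|x_n\|\ge\frac{\sqrt3}2,\qquad\limsup_{n\to\infty}\langle x_n,e_1\rangle\ge1900,$$

*and a subsequence of $\{x_n\}$ converges weakly to the unique solution $0$. In particular, $\{x_n\}$ has no weak limit.*

*Proof.* Put $\underline\lambda=\min\{\lambda_1,\gamma\}$ and $\bar\lambda=\max\{\lambda_1+\sum\eta_n,\gamma\}$. Choose $\varepsilon$ so small that, for every $\theta\in(0,1]$:

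- $A^{\rm rat}$ on $H$, and $A^{\rm pol}$ on the ball $\|x\|\le R$, have Lipschitz constant at most $\min\{\mu,\frac1{16}\}/\bar\lambda$;
- $2\bar\lambda\varepsilon\max\{1,|G|,\phi\}\le1$ on that ball.

Then set

$$\chi=\frac{\underline\lambda\varepsilon}{(1+R^2)^2},\qquad\Lambda=\Big(\frac{4\cdot10^{20}}\chi\Big)^{1/4},\qquad\theta=\min\big\{1,\ (4\Lambda)^{-4}e^{-M_\beta(R^2+2)}\big\}.$$

Algorithm 1 now always takes $\lambda_{n+1}=\lambda_n+\eta_n$. Algorithm 2 accepts $\gamma$ whenever $\|\vartheta_n\|\le R$. In all cases $\lambda_n\le\bar\lambda$ and (3.2) holds. Lemma 2.4 therefore gives $\|z_n\|\le\|\vartheta_n\|$ for every $n$.

Write $\lambda_nA\vartheta_n=s_ne_0$ and $\lambda_nAy_n=s_n'e_0$, and define $m_n,\xi_n$ by (3.11). Whenever $\|\vartheta_n\|\le R$, all of Lemma 3.5 applies, and

$$\chi\phi(\vartheta_n)\le s_n\le\bar\lambda\varepsilon\phi(\vartheta_n).\tag{3.13}$$

We treat inertia as a perturbation of the anchor. Put $d_n=\vartheta_n-x_n$ and $u_n=u+d_{n+1}/\beta_n$. Since $\beta_n$ is nonincreasing,

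$$\vartheta_{n+1}=(1-\beta_n)z_n+\beta_nu_n,\qquad\|u_n-u\|\le\tau_{n+1}/\beta_{n+1}\to0.\tag{3.14}$$

Write $F_n=F(\vartheta_n)$, $G_n=G(\vartheta_n)$ and $\sigma(a,n)=\sum_{i=a}^{n-1}\beta_i$ for $n\ge a$. Call an index $a$ *good* if

$$\|\vartheta_a\|\le R\quad\text{and}\quad G_n\ge1\ \text{ whenever }\sigma(a,n)\le1 .$$

Claims 1–3 will show that every sufficiently large good index is followed by another. Claim 4 supplies the first one.

Let $a$ be a large good index, let $n\ge a$, and put $\zeta=\Lambda\beta_a^{1/4}$. How large $a$ must be depends only on the parameters, never on $x_0$ or $x_1$. Terms $o(1)$ tend to zero as $a\to\infty$, uniformly in $n$ and in the starting points. In particular, we assume $\tau_n\le\beta_n/4$ and $\beta_n\le\min\{\zeta,\frac14\}$.

By (3.14), $\|\vartheta_n\|\le R$ for all $n\ge a$, and $F(u_n)\le10$. Convexity and Lemma 3.5(a) give

$$F_{n+1}\le(1-\beta_n)F(z_n)+10\beta_n\le F_n-10^{-19}(s_n+m_n)F_n^2+10\beta_n.\tag{3.15}$$

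If $F_n\le101\zeta$, then $\langle z_n,u_n\rangle=o(1)$ by (3.10). Hence $\|\vartheta_{n+1}\|^2\le(1-2\beta_n)\|\vartheta_n\|^2+o(1)\beta_n$, and for every $N\ge\frac34$,

$$F_n\le101\zeta,\quad\|\vartheta_n\|^2\le N\quad\Longrightarrow\quad\|\vartheta_{n+1}\|^2\le N-\beta_n.\tag{3.16}$$

We also need a barrier estimate. As long as $\sigma(a,n)\le R^2+2$,

$$F_n\le\tfrac14,\quad G_n\ge0,\quad\|KV\vartheta_n\|\le4\zeta\quad\Longrightarrow\quad2s_n\le G_n+\beta_n,\quad G_{n+1}\ge0.\tag{3.17}$$

Indeed, Condition 4 gives $\beta_i/\beta_{i+1}\le1+M_\beta\beta_i$, so

$$\beta_n\ge\beta_ae^{-M_\beta\sigma(a,n)}\ge\theta(4\zeta)^4 .$$

The first conclusion of (3.17) now follows from (3.13) and the choice of $\varepsilon$. Lemma 3.5(b) then gives $G(z_n)\ge-\beta_n$. Expanding $G$ along (3.14), we find

$$G_{n+1}=(1-2\beta_n)G(z_n)+\beta_n\big(6-15h(z_n)+o(1)\big).$$

This is nonnegative because $h(z_n)\le\frac14$.

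**Claim 1.** There is $b\ge a$ such that $\sigma(a,b)\le R^2+1$, $F_b\le\zeta$, $\|\vartheta_b\|^2\le1+3\zeta$, and $G_n\ge0$ for $a\le n\le b$.

At least $1/\beta_a$ indices satisfy $\sigma(a,n)\le1$, and $s_n\ge\chi$ at each of them. If $F_n>\zeta$ at all of them, summing (3.15) would give

$$10^{-19}\chi\Lambda^2\beta_a^{-1/2}\le2R+20,$$

which is false for large $a$. So there is $a_1$ with $\sigma(a,a_1)\le1$ and $F_{a_1}\le\zeta$.

Suppose that $F_n\le\zeta$ and $\|\vartheta_n\|^2>1+3\zeta$. By (3.10),

$$G_n=\|\vartheta_n\|^2-1+h(\vartheta_n)-2h(\vartheta_n)^2-\langle\vartheta_n,e_1\rangle^2\ge2\zeta-O(\zeta^2)\ge\zeta .$$

If $F_n\le\zeta/2$, then $F_{n+1}\le\zeta/2+10\beta_a\le\zeta$. Otherwise, (3.13) and (3.15) give

$$F_{n+1}\le F_n-10^{-19}\chi\zeta^4/4+10\beta_a=F_n .$$

In both cases $F_{n+1}\le\zeta$. Also $\|\vartheta_{n+1}\|^2\le\|\vartheta_n\|^2-\beta_n$ by (3.16).

Hence there is a first $b\ge a_1$ with $\|\vartheta_b\|^2\le1+3\zeta$. It satisfies $\sigma(a_1,b)\le R^2$ and $F_b\le\zeta$. Finally, $G_b\ge0$: this is clear if $b=a_1$, and otherwise it follows from (3.17) at $b-1$.

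**Claim 2.** There is $c>b$ such that $F_c\le\frac14$, $\|V\vartheta_c\|\le1$, $\langle\vartheta_c,e_1\rangle\ge1900$, and $G_n\ge0$ for $b\le n\le c$.

Write $\sigma_n=\sigma(b,n)$. Let $b_1$ and $c$ be the first indices with $\sigma_n\ge9\zeta$ and $\sigma_n\ge\frac1{50}$, respectively. Then $\sigma_{b_1}\le10\zeta$ and $b_1<c$. By (3.15),

$$F_n\le\zeta+10\sigma_n\le\tfrac14\qquad(b\le n\le c).\tag{3.18}$$

Put $W_n=\|KV\vartheta_n\|+\|KVd_n\|$. We prove that, for $b\le n\le c$,

$$G_n\ge0,\qquad\|V\vartheta_n\|^2\le1+3\zeta-\sigma_n,\qquad W_n\le4\zeta.\tag{3.19}$$

For $n\le b_1$ we have $F_n\le101\zeta$, so $W_n\le3\zeta+\tau_n\le4\zeta$ by (3.10). Induction with (3.17) and (3.16) gives $G_n\ge0$ and $\|\vartheta_n\|^2\le1+3\zeta-\sigma_n$. Thus (3.19) holds up to $b_1$, and $\|\vartheta_{b_1}\|\le1$.

Now assume (3.19) for some $n$ with $b_1\le n<c$. Then $G_{n+1}\ge0$ by (3.17). The first two inequalities of (3.19) give $h(\vartheta_n)\ge\sigma_n-3\zeta$ and $G_n\le h(\vartheta_n)$. Using (3.17), (3.18) and $\sigma_n\ge9\zeta$, we obtain

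$$h(\vartheta_n)-s_n\ge\frac{\sigma_n-4\zeta}2\ge\frac{\zeta+10\sigma_n}{40}\ge f(\vartheta_n).$$

So $\vartheta_n-s_ne_0\in C$, and $z_n=\vartheta_n-s_n'e_0$. It follows that

$$V\vartheta_{n+1}=(1-\beta_n)V\vartheta_n+Vd_{n+1},\qquad V(x_{n+1}-x_n)=Vd_n-\beta_nV\vartheta_n.\tag{3.20}$$

The first identity gives $\|V\vartheta_{n+1}\|^2\le(1-2\beta_n)\|V\vartheta_n\|^2+o(1)\beta_n$. As in (3.16), this proves the second inequality of (3.19) at $n+1$.

By (3.9), $\|V\vartheta_n\|\ge\sqrt3/2$. The second identity in (3.20) therefore gives $\|x_{n+1}-x_n\|\ge\beta_n/2$, whence $\alpha_{n+1}\le\frac12$. Thus $2\|KVd_{n+1}\|\le\|KVd_n\|+\beta_n\|KV\vartheta_n\|$, and

$$W_{n+1}\le(1-\beta_n)\|KV\vartheta_n\|+2\|KVd_{n+1}\|\le W_n .$$

This proves (3.19). We have also shown that $\langle z_n,e_1\rangle=\langle\vartheta_n,e_1\rangle$ for $b_1\le n<c$. By (3.14),

$$\langle\vartheta_c,e_1\rangle\ge(10^5-1)\big(1-e^{-1/50+10\zeta}\big)-1\ge1900 .$$

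**Claim 3.** There is a good index $a'\ge c$ with $\|\vartheta_n\|\ge11$ for $c\le n\le a'$.

Let $I=\{n\ge c:\sigma(c,n)\le3\}$ and $\Pi_n=\prod_{i=c}^{n-1}(1-\beta_i)$. On $I$ we have $\Pi_n\ge e^{-4}>1/55$. By (3.15),

$$F_n\le10\quad(n\ge c),\qquad\sum_{n\in I}(s_n+m_n)F_n^2\le10^{21}.$$

Put $\nu_0=c$. For $j\ge1$, let $\nu_j$ be the first $n\ge c$ with $F_n\le\delta_j^2$, or $\infty$ if there is none. Then

$$\sum_{n\in I,\ n<\nu_j}(s_n+m_n)\le10^{21}\delta_j^{-4}.\tag{3.21}$$

Put $Y_{n,j}=\langle\vartheta_n,p_j\rangle/\Pi_n$, so that $Y_{c,1}\ge1900$. From (3.11), (3.14), Lemma 3.4 and $\langle u,p_j\rangle\ge0$, we get

$$Y_{n+1,j}\ge Y_{n,j}-55\big(8\delta_j^5m_n+2\beta_n\|u_n-u\|\big)\qquad(n,n+1\in I),$$

$$Y_{\nu_j,j+1}\ge Y_{\nu_j,j}-55\delta_j\qquad(\nu_j\in I).$$

Apply the first inequality between $\nu_{j-1}$ and $\nu_j$, and the second at $\nu_j$. By (3.21), the total loss is at most $55(8\cdot10^{21}+1)\sum_j\delta_j+o(1)<100$. Therefore

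$$\langle\vartheta_n,p_j\rangle\ge1800/55>22\qquad(n\in I,\ \nu_{j-1}\le n\le\nu_j).\tag{3.22}$$

These intervals cover $I$. Otherwise $\nu_j$ would eventually equal a fixed $n\in I$. Then $F_n=0$, so $\vartheta_n=0$, contrary to (3.22). In particular, $\|\vartheta_n\|\ge11$ on $I$.

We next show that $\sigma(c,\nu_4)\le2$. Suppose not, and consider any $n$ with $1\le\sigma(c,n)\le2$. Unroll the recursion

$$V\vartheta_{i+1}=(1-\beta_i)(V\vartheta_i-m_iV\xi_i)+\beta_iV(u_i-u)$$

from $c$ to $n$. By (3.21) and $\|V\vartheta_c\|\le1$, the vector $V\vartheta_n$ lies within $e^{-1}+o(1)\le\frac12$ of the fixed compact set $\mathcal K=-10^{21}\delta_4^{-4}V\Xi$.

The function $\phi$ has a positive infimum $\phi_0$ on $\{x:\operatorname{dist}(Vx,\mathcal K)\le\frac12\}$. To see this, suppose that $\phi(w_i)\to0$ on this set. The vectors $Vw_i$ are bounded and $KVw_i\to0$, so $Vw_i\rightharpoonup0$. Compactness of $\mathcal K$ then gives

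$$\limsup_i\big(\|Vw_i\|^2-\tfrac12\|Vw_i\|\big)\le\limsup_i\ \max_{v\in\mathcal K}\langle Vw_i,v\rangle=0 .$$

By (3.9), $\limsup G(w_i)\le-\frac12$, which contradicts $\phi(w_i)\to0$.

So $s_n\ge\chi\phi_0$ for at least $1/\beta_c-1$ indices of $I$ that precede $\nu_4$. For large $a$, this contradicts (3.21). Hence $\sigma(c,\nu_4)\le2$.

Put $a'=\nu_4$. If $\sigma(a',n)\le1$, then $n\in I$, and (3.22) holds with some $j\ge5$. Thus $\|V\vartheta_n\|\ge11$. Since $|h(\vartheta_n)|\le10$, we get $G_n\ge121-1-10-100\ge1$. So $a'$ is good.

**Claim 4.** For every sufficiently large $a$ there is $\bar x$ such that $a$ is good whenever $\|x_1-\bar x\|\le1$.

Define $E_1=1+\tau_1$ and $E_{n+1}=(1-\beta_n)E_n+\tau_{n+1}$. By Lemma 2.5, $E_n\to0$, so we may assume that $E_n\le1$ for $n\ge a$. Define $X_n$ for all $n\ge1$ by $X_{n+1}=(1-\beta_n)X_n$ and $X_a=5\cdot10^6$.

Take $\bar x=X_1e_i$, with $i\ge2$ still to be chosen. Induction with $\|z_n\|\le\|\vartheta_n\|$ and (3.11) gives

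$$\|\vartheta_n\|\le X_n+\|u\|+E_n,\qquad\langle\vartheta_n,e_i\rangle\ge X_n-E_n-f(e_i)\sum_{j<n}m_j .$$

The first estimate bounds $m_j=h(z_j)-h(\vartheta_j)+s_j'$ independently of $i$, $x_0$ and $x_1$. Also $f(e_i)\to0$, because $\Xi$ is compact. We can therefore fix $i$ so that $f(e_i)\sum_{j<n}m_j\le1$ for the finitely many $n$ with $\sigma(a,n)\le1$.

For these $n$ we have $X_n\ge10^6$, $\|\vartheta_n\|\le1.2X_n\le R$ and $\|V\vartheta_n\|\ge0.99X_n$. Hence

$$G_n\ge2\|V\vartheta_n\|^2-\|\vartheta_n\|^2-\|\vartheta_n\|-1\ge1,$$

and $a$ is good.

Starting from this index, Claims 1–3 repeat forever. By (3.9), $\|\vartheta_n\|\ge\sqrt3/2$ throughout every cycle. At the indices $c$ we have $\langle\vartheta_c,e_1\rangle\ge1900$. Along the indices $b$ we have $F_b\to0$, so $\vartheta_b\rightharpoonup0$ by (3.10). Since $x_n-\vartheta_n\to0$, the theorem follows. □

**Corollary 3.7.** *Each of Theorems 3.5 and 3.10 of [15] remains true with (1.3) replaced by the assumption $A\in\mathcal R_d$ if and only if $d\le3$.*

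**Remark 3.8.**

(1) Without viscosity and inertia, the method converges weakly on these problems from every point of the ball $\|x\|\le R$. Indeed, $F_n$ is then nonincreasing. If its limit were positive, Lemma 3.5(a) would give $\sum(s_n+m_n)<\infty$. Since $s_n'\le s_n+(s_n+2m_n)/14$, the iterates would converge in norm. By (3.13), $\phi$ would vanish at the limit, which is impossible. So $F_n\to0$ and $\vartheta_n\rightharpoonup0$.

(2) Every polynomial $B$ of degree exactly four that is pseudomonotone on $H$ is a positive function times a fixed nonzero vector. The form of our counterexample is therefore forced. This parallels the description of quasiconvex polynomials of odd degree in [1].

To prove it, put $\pi(t)=\langle B(x+tv),v\rangle$. By pseudomonotonicity, if $\pi$ is positive near $-\infty$, it is positive everywhere. Suppose that $\langle B_4v,v\rangle$ vanishes identically. Differentiating this identity shows that the coefficient of $t^3$ in $\pi$ is $\langle B_3v,v\rangle-\langle B_4v,x\rangle$. This is negative for suitable $v$ and $x$, a contradiction.

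So the odd polynomial $\langle B_4v,v\rangle$ is nonzero on a dense set. For $v$ in that set, $\langle Bx,v\rangle$ has the sign of $\langle B_4v,v\rangle$ for every $x$. Hence every $Bx$ is a positive multiple of $B(0)\ne0$. In particular, $B$ has no zero, so for $C=H$ Theorem 3.3 covers all of $\mathcal R_4$.

## 4. Illustrations

Since (1.3) is automatic in finite dimensions, we give exact examples in $\ell^2$ in place of numerical experiments.

**Example 4.1.** We take a fractional program of the type in [15, Example 4.1]: minimize $(\|x\|^2-3)/h(x)$ over $C=\{x:h(x)\ge1\}$. Near $C$, its gradient agrees with

$$Ax=\frac{Bx}{\max\{h(x),1/2\}^2},\qquad Bx=2h(x)x-(\|x\|^2-3)e_0 .$$

This mapping belongs to $\mathcal R_2$ and is Lipschitz on bounded sets. It is pseudomonotone on $\{h>0\}$, because

$$\langle By-Bx,y-x\rangle=(h(x)+h(y))\|y-x\|^2 .$$

It is not monotone, since $A(te_0)=(1+3/t^2)e_0$ for $t\ge1$. It also violates (1.3): we have $e_0+e_n\rightharpoonup e_0$, while

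$$\|A(e_0+e_n)\|=\sqrt{13}<4=\|Ae_0\|.$$

By Theorem 3.3, Algorithm 2 nevertheless converges strongly to the unique solution $e_0$.

**Example 4.2.** The cubic

$$Bx=\Big(1-3\|x\|^2+2\sum_i\langle x,e_i\rangle^3\Big)e_0$$

satisfies $Be_n=0$ and $B'(e_n)=0$ for every $n$, but $B(0)\ne0$. Thus the double zeros of a general cubic need not form a weakly closed set. In Lemma 3.2, Claim 1 alone would not suffice, and the second use of pseudomonotonicity, in (3.6), is needed.

## 5. Conclusions

On the classes $\mathcal R_d$, the weak lower semicontinuity assumption of [15] can be removed from both convergence theorems exactly when $d\le3$. In degree four, both algorithms can fail to converge weakly when minimizing a linear functional over a cone, solely because the constant gradient has been multiplied by a positive scalar function.

Two questions remain open. We do not know whether quartic counterexamples exist for every sequence of viscosity weights that violates Condition 4. Nor do we determine the threshold for $C=H$, where Remark 3.8 shows that a counterexample would need degree at least five.
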